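# A Short Proof of Eventual Convexity for Copula-Structured Chance Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of van Ackooij states that a separable chance constraint has a convex feasible set above an explicit probability level, provided that the constraint mappings, the marginal distribution functions and the copula have matching generalized concavity properties. We give a short, self-contained proof. Once the assumptions are written as inequalities between power means, the argument consists of one inclusion of events and two lines of inequalities. The auxiliary copula estimates and the checks of transformed domains are no longer needed. The theorem also asserts convexity at all levels when the assumptions hold globally. We prove this with the usual meaning of α-concavity for α > 0, namely concavity of the α-th power, and show that it fails under the weaker convention that ignores zeros.

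**Keywords:** chance constraints; copulae; eventual convexity; power means

**AMS Subject Classification:** 90C15; 26B25

## 1. Introduction

A separable chance constraint on a decision $x$ in a convex set $X\subseteq\mathbb R^n$ has the form

$$\varphi(x):=\mathbb P[\xi\le g(x)]\ge p, \tag{1}$$

where $\xi$ is a random vector in $\mathbb R^m$, $g$ maps $X$ to $\mathbb R^m$ and $p\in(0,1]$. Whether (1) can be handled by convex optimization depends on the feasible set $M(p):=\{x\in X:\varphi(x)\ge p\}$.

If $g$ is concave and $\xi$ has a log-concave density, then $M(p)$ is convex for every $p$ [10]. Henrion and Strugarek showed that weaker assumptions on $g$ suffice when $p$ is large and the marginal densities decrease suitably. They treated independent components in [7] and log-exp-concave copulae in [8]. Van Ackooij [1, Theorem 4.1] extended these results to $\delta$-$\gamma$-concave copulae, and his theorem is our subject. It was later applied to Archimedean copulae in [2]. Laguel, van Ackooij, Malick and Ramalho [9, Theorem 13] gave a version for general monotone transformations. Recent work verifies the assumptions of [7] for further distributions [11].

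Both [1] and [9] state their assumptions in transformed variables. In [1] the transformation is an increasing power, a logarithm or a decreasing power. Much of that proof, including its two copula lemmas, follows convex combinations through these cases and checks that they stay in the transformed domains.

We show that this work can be omitted. In the original variables each assumption is a single inequality, which has the same form for every exponent and places conditions on the two endpoints only. The one auxiliary fact needed is the ordering of power means, and we prove it in a few lines.

The ingredients are known. The plan of bounding the marginals from below and then passing through $g$, the marginals and the copula comes from [7, 8, 1]. Concavity with respect to a pair of means goes back to Aumann [4], and its description by a change of variables is standard [3]. Our contribution is the shorter proof obtained by combining them.

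Section 2 introduces power means, and Section 3 puts the assumptions on marginals and copulae in a common form. Section 4 proves the theorem. Section 5 gives two examples showing that its provisos are needed, and Section 6 concludes.

## 2. Notation and Generalized Concavity

Inequalities, scalar functions and means act on vectors coordinate by coordinate. Let $F_i$ be the distribution function of $\xi_i$, write $F(t)=(F_1(t_1),\dots,F_m(t_m))$, and let $C$ be a copula with

$$\varphi(x)=C(F(g(x))).$$

Like every distribution function, $C$ is nondecreasing in each argument.

**Definition 2.1:** For $t>0$ put $T_r(t)=t^r$ if $r\in\mathbb R\setminus\{0\}$, and $T_0(t)=\log t$. Given a weight $\lambda\in(0,1)$, which we omit from the notation, the power means of $s,t>0$ are

$$m_r(s,t)=T_r^{-1}\big(\lambda T_r(s)+(1-\lambda)T_r(t)\big),\qquad m_{-\infty}=\min,\qquad m_\infty=\max .$$

Each mean lies between its arguments, is nondecreasing in them and is positively homogeneous. The next lemma is classical [6, Theorem 16]. The Box–Cox transform [5] gives a proof that does not depend on the signs of the exponents.

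**Lemma 2.2:** *If $r\in\mathbb R$ and $r\le\rho\le\infty$, then $m_r(s,t)\le m_\rho(s,t)$ for all $s,t>0$.*

**Proof:** We may assume $\rho<\infty$ and, by scaling, $m_\rho(s,t)=1$. The function $L_r(t)=\int_1^t\tau^{r-1}\,d\tau$ is strictly increasing and is an affine function of $T_r(t)$. Moreover $L_r\le L_\rho$, because $(\tau^{\rho-1}-\tau^{r-1})(\tau-1)\ge0$. Hence

$$L_r(m_r(s,t))=\lambda L_r(s)+(1-\lambda)L_r(t)\le\lambda L_\rho(s)+(1-\lambda)L_\rho(t)=L_\rho(1)=0,$$

so $m_r(s,t)\le1$. ∎

**Definition 2.3:** Let $\rho\in[-\infty,\infty]$. A function $f\ge0$ on a convex set is *$\rho$-concave* if

$$f(\lambda x+(1-\lambda)y)\ge m_\rho(f(x),f(y))$$

for all $\lambda\in(0,1)$ and all $x,y$ with $f(x),f(y)>0$.

**Remark 2.1:** Nothing is required at the zeros of $f$. This agrees with [1, Definitions 2.1 and 2.3], where a mean is set to $0$ as soon as one argument vanishes. For $0<\rho<\infty$ there is a second convention, namely that $f^\rho$ is concave. It appears in [1, Remark 2.1] and is adopted in [9, Section 2.1], where the discrepancy is pointed out. The two conventions agree for positive functions. The difference matters only in assertion (c) of Theorem 4.1.

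## 3. Copulae, Marginals and Generalized Concavity

We apply the terminology that [1] uses for copulae to the marginals as well.

**Definition 3.1:** Let $B\subseteq(0,\infty)^k$ be a product of intervals, $r\in\mathbb R$ and $\rho\in[-\infty,\infty]$. A function $f\ge0$ is *$\rho$-$r$-concave on $B$* if $f\circ T_r^{-1}$ is $\rho$-concave on $T_r(B)$, which is again a product of intervals.

Definition 2.3, written at the points $T_r(u)$ and $T_r(v)$, says precisely that

$$f(m_r(u,v))\ge m_\rho(f(u),f(v))\qquad\text{for all }u,v\in B\text{ with }f(u),f(v)>0. \tag{2}$$

We use the notion only in this form.

**Remark 3.1:** The assumptions of [1, Theorem 4.1] are instances of Definition 3.1.

- For $b>0$, the set $T_\alpha([b,\infty))$ is $(0,b^\alpha]$, $[\log b,\infty)$ or $[b^\alpha,\infty)$ according as $\alpha<0$, $\alpha=0$ or $\alpha>0$. So the three alternative conditions in [1] on $F_i(z^{1/\alpha_i})$ or $F_i(e^z)$ all say that $F_i$ is $\gamma_i$-$\alpha_i$-concave on $[b_i,\infty)$.
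- The copula conditions in [1] require $\delta$-concavity of $C(z^{1/\gamma})$, or of $C(e^z)$ when $\gamma=0$. A $\delta$-$\gamma$-concave copula satisfies Definition 3.1 on $(0,1]^m$, and a $\delta$-$\gamma$-$F(b)$-concave copula satisfies it on $\prod_i[F_i(b_i),1]$. Either one satisfies (H3) below.

## 4. Eventual Convexity of the Feasible Set

The following is [1, Theorem 4.1], with the convention needed for its last assertion made explicit. It is slightly more general: [1] takes $X=\mathbb R^n$, and assumes $b_i>0$ in (a) and $\alpha_i\ge0$ in (c).

**Theorem 4.1:** *Let $\gamma\in\mathbb R$ and $\delta\in[-\infty,\infty]$. For $i=1,\dots,m$ let $\alpha_i\in\mathbb R$, $\gamma_i\in[\gamma,\infty]$ and $b_i\ge0$. Assume that*

- *(H1) each $g_i:X\to[0,\infty)$ is $\alpha_i$-concave;*
- *(H2) each $F_i$ is $\gamma_i$-$\alpha_i$-concave on $\{t>0:t\ge b_i\}$;*
- *(H3) $C$ is $\delta$-$\gamma$-concave on $\{u\in(0,1]^m:u\ge F(b)\}$.*

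*Put $p^*=\max_iF_i(b_i)$. Then $M(p)$ is convex*

- *(a) for all $p>p^*$;*
- *(b) for all $p\ge p^*$, if each $b_i$ is positive and each $F_i$ is strictly increasing;*
- *(c) for all $p$, if $b=0$ and $g_i^{\alpha_i}$ is concave for every $i$ with $\alpha_i>0$ and $F_i(0)>0$.*

**Proof:** Take $x,y\in M(p)$ and $\lambda\in(0,1)$. Put $z=\lambda x+(1-\lambda)y$, $u=F(g(x))$ and $v=F(g(y))$. By inclusion of events,

$$u_i=\mathbb P[\xi_i\le g_i(x)]\ge\mathbb P[\xi\le g(x)]\ge p>0 .$$

This forces $g_i(x)>b_i$ in case (a) and $g_i(x)\ge b_i>0$ in case (b). In case (c), $g_i(x)\ge0=b_i$ holds anyway. The same applies to $y$, so $u$ and $v$ lie in the set in (H3).

Suppose $g_i(x),g_i(y)>0$, which is automatic in (a) and (b). Applying in turn (H1) with the monotonicity of $F_i$, then (H2) in the form (2), then Lemma 2.2, we get

$$F_i(g_i(z))\ \ge\ F_i\big(m_{\alpha_i}(g_i(x),g_i(y))\big)\ \ge\ m_{\gamma_i}(u_i,v_i)\ \ge\ m_\gamma(u_i,v_i). \tag{3}$$

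The monotonicity of $C$ and (H3) in the form (2) now give

$$\varphi(z)\ \ge\ C(m_\gamma(u,v))\ \ge\ m_\delta(C(u),C(v))\ \ge\ \min\{\varphi(x),\varphi(y)\}\ \ge\ p. \tag{4}$$

Thus $z\in M(p)$, which proves (a) and (b).

For (c) it remains to show $F_i(g_i(z))\ge m_{\gamma_i}(u_i,v_i)$ when $s=g_i(x)$ or $t=g_i(y)$ is zero. In that case $F_i(0)\ge p>0$. As $\varepsilon\downarrow0$, the mean $m_{\alpha_i}(s+\varepsilon,t+\varepsilon)$ decreases to $0$ if $\alpha_i\le0$, and to $(\lambda s^{\alpha_i}+(1-\lambda)t^{\alpha_i})^{1/\alpha_i}$ if $\alpha_i>0$. By assumption, either limit is at most $g_i(z)$. Right-continuity of $F_i$, together with (H2) and monotonicity, gives

$$F_i(g_i(z))\ge\lim_{\varepsilon\downarrow0}F_i\big(m_{\alpha_i}(s+\varepsilon,t+\varepsilon)\big)\ge m_{\gamma_i}(u_i,v_i).$$

The last step of (3) and all of (4) then apply unchanged. ∎

**Remark 4.1:** The following parts of the proof in [1] have been removed.

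- The three-case domain check for $\alpha_i$ is unnecessary, because (2) only asks that the endpoints lie in $B$.
- The separate computations for $\alpha_i=0$ and $\gamma=0$ are unnecessary, because (2) has the same form for every exponent.
- Lemmas 3.10 and 3.11 of [1] are unnecessary, because the exponents are lowered to $\gamma$ in (3), before the copula is applied. What remains is the definition (2).
- Global and local copula assumptions need no separate treatment, because both give (H3).

The ordering of means is quoted without proof in [1]. In [9, Lemma 3] it is proved, together with continuity in the exponent, through five cases. Lemma 2.2 supplies all that is needed here.

**Remark 4.2:** In [1, Section 7] the theorem is applied to concave mappings, which may take negative values. The proof covers this use. Assertions (a) and (b) use (H1) only at endpoints where $g_i>0$, so the sign of $g_i$ elsewhere is irrelevant. Suppose next that each $g_i$ is real-valued and concave, each $F_i$ is $\gamma_i$-concave on $\mathbb R$ with $\gamma_i\ge\gamma$, and $C$ is $\delta$-$\gamma$-concave on $(0,1]^m$. Then (3) holds with $m_1$ read as the weighted average of two real numbers, and (4) gives convexity for all $p$.

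**Remark 4.3:** Assume (H1)–(H3) with every $b_i>0$, and put $D=\{x\in X:g(x)\ge b\}$. This set is convex by (H1). For $x,y\in M(p)\cap D$, inequalities (3) and (4) hold without any threshold on $p$. Hence $M(p)\cap D$ is convex for all $p$, which gives the companion result [1, Theorem 4.2].

## 5. Limits of the Result

Both examples take $X=\mathbb R$, $m=2$ and the product copula $C(u)=u_1u_2$. This copula is $0$-$0$-concave, since $\log C(e^z)=z_1+z_2$.

### 5.1. Zeros of the Constraint Mappings

The condition on $g_i^{\alpha_i}$ in (c) cannot be dropped.

**Example 5.1** Let $\xi_1,\xi_2$ be independent standard normal variables. Their distribution function $\Phi$ is log-concave on $\mathbb R$. Put

$$g_1(x)=\max\{0,1-|x-1|\},\qquad g_2(x)=\max\{0,1-|x+1|\}.$$

Each $g_i$ is concave on the interval where it is positive, so it is $1$-concave in the sense of Definition 2.3. Thus (H1)–(H3) hold with $\alpha_i=1$, $\gamma_i=\gamma=\delta=0$ and $b=0$. However,

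$$\varphi(\pm1)=\tfrac12\Phi(1)>\tfrac14=\varphi(0),$$

so $M(\Phi(1)/2)$ is not convex.

The last assertion of [1, Theorem 4.1] is therefore false if [1, Definition 2.1] is applied literally at zeros. By (c), it is true under the convention of [1, Remark 2.1]. Under the literal convention, (a) still gives convexity for $p>\max_iF_i(0)$.

### 5.2. The Threshold $p^*$

Under (H1)–(H3) alone, the range $p>p^*$ cannot be enlarged to $p\ge p^*$.

**Example 5.2** Fix $c\in(0,1)$. Let $F_1=F_2$ equal $0$ on $(-\infty,0)$, $c$ on $[0,1]$ and $\min\{1,c+\log t\}$ for $t\ge1$. Let $g(x)=(e^x,e^{-x})$. Then (H1)–(H3) hold with $\alpha_i=0$, $\gamma_i=1$, $\gamma=\delta=0$ and $b_i=1$, so $p^*=c$. Since

$$\varphi(x)=c\,\min\{1,c+|x|\},$$

the set $M(p)$ contains $\pm1$ but not $0$ whenever $c^2<p\le p^*$.

## 6. Conclusions and Perspectives

Under (H1)–(H3), eventual convexity follows from an inclusion of events and the two chains (3) and (4), in which each concavity assumption is used once. The threshold $p^*$ serves only to place the endpoints where the assumptions apply. Apart from the treatment of zeros in (c), the specific form of the power means enters only through Lemma 2.2. The same two chains therefore apply to other means that lie between their arguments, whenever the corresponding concavity inequalities and the comparison in the last step of (3) hold.
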